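\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,bm,cite}
\usepackage[mathscr]{eucal}
\usepackage{fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ten}[1]{\boldsymbol{\mathscr{#1}}}
\newcommand{\mtx}[1]{\boldsymbol{#1}}
\newcommand{\bd}[1]{\overline{\mtx{#1}}}
\newcommand{\tc}[1]{\vec{\boldsymbol{#1}}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\TNN}{\textup{TNN}}
\newcommand{\PT}{\mathcal{P}_T}
\newcommand{\PTc}{\mathcal{P}_{T^\perp}}
\newcommand{\PO}{\mathcal{P}_{\Omega}}
\newcommand{\POc}{\mathcal{P}_{\Omega^\perp}}
\newcommand{\Pg}{\mathcal{P}_{\Gamma}}
\newcommand{\Pl}{\mathcal{P}_{\Lambda}}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{corollary}[theorem]{Corollary}
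\newenvironment{proof}[1][Proof]{\noindent{\bf #1.} }{\hfill{\vrule height6pt width6pt depth0pt}\par\medskip}

\title{Exact Tensor Completion from Sparsely Corrupted Observations:\\ A Short Proof without Dual Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Jiang and Ng on robust tensor completion. The theorem says that an incoherent third-order tensor of low tubal rank is recovered exactly from a random sample of its entries, a constant fraction of them corrupted, by minimizing the tubal nuclear norm plus a prescribed multiple of the $\ell_1$-norm. Earlier proofs build a dual certificate by the golfing scheme. We instead bound the increase of the objective directly, using one symmetrization. No certificate, iteration, matrix Bernstein inequality or derandomization of signs is needed, and the only random matrix estimate we quote is the classical bound on the norm of a Gaussian matrix. The argument keeps the original sampling model and regularization parameter. It also proves more: the rank condition has one logarithm in place of two, and the corrupted values may be chosen by an adversary who knows all the random locations.
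\end{abstract}

\section{Introduction}
\label{sec1}

Convex programming can recover a low-rank matrix from data that are incomplete~\cite{CR,CT,Gross,Recht}, grossly corrupted~\cite{CLMW}, or both~\cite{Li,CJSC}, provided that its singular vectors are spread over many coordinates. Color images, videos and many other data sets have more than two indices, so it is natural to ask for the same guarantees for tensors. The t-product~\cite{KM,KBHH} is well suited to this purpose. It comes with a singular value decomposition (t-SVD), a rank (the tubal rank), and a convex substitute for that rank (the tubal nuclear norm).

Within this framework, Jiang and Ng~\cite{JN} studied robust tensor completion (RTC), in which entries are missing and corrupted at the same time. Their main theorem states that a convex program with an explicit regularization parameter recovers the tensor exactly with high probability. Its proof follows the route that is standard for matrices. One reduces to corruptions with random signs, proves that an approximate dual certificate implies optimality, and constructs the certificate from logarithmically many independent batches of samples. Four random operator estimates are needed to check that the construction works.

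This paper shows that the certificate can be dispensed with. Suppose that the true tensor is perturbed by $\ten{Z}$. The $\ell_1$ term of the objective gains the mass of $\ten{Z}$ on the clean observations and loses at most its mass on the corrupted ones. On average the net gain is a multiple of $\|\ten{Z}\|_1$, and by incoherence this is more than the tubal nuclear norm can lose. What remains is to control the deviation from the average for all $\ten{Z}$ at once. After symmetrization, the absolute values in this deviation can be erased. It then becomes a linear function of $\ten{Z}$, which H\"older's inequality bounds.

Section~\ref{sec2} reviews earlier work and credits the ideas that we borrow. Section~\ref{sec3} recalls the t-SVD. Section~\ref{sec4} states the theorem and compares it with the original. The proof is in Section~\ref{sec5}, apart from three short lemmas proved in the appendices. Section~\ref{sec6} concludes.

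\section{Related Work}
\label{sec2}

We discuss tensor completion (TC) and tensor robust principal component analysis (TRPCA), each together with its matrix counterpart, and then the sources of our method.

\subsection{Tensor Completion}

Cand\`es and Recht~\cite{CR} and Cand\`es and Tao~\cite{CT} proved exact matrix completion by constructing dual certificates. The golfing scheme of Gross~\cite{Gross}, also used by Recht~\cite{Recht}, made the construction much shorter. Chen~\cite{Chen} removed the joint incoherence condition, and Zhang and Aeron~\cite{ZA} treated tensors of low tubal rank. Recently, Hariri~\cite{Hariri} and Yan \textit{et al.}~\cite{Yan} obtained the optimal sample size $O(\mu rn\log n)$ for $n\times n$ matrices under standard incoherence alone. These two results concern uncorrupted data and rest on moment estimates for polynomial certificates.

\subsection{Tensor Robust Principal Component Analysis}

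Cand\`es \textit{et al.}~\cite{CLMW} showed that a constant fraction of randomly located errors in a matrix can be corrected, and Lu \textit{et al.}~\cite{Lu} extended this to the t-SVD. Li~\cite{Li} and Chen \textit{et al.}~\cite{CJSC} allowed most matrix entries to be missing as well. Li's argument is the main model for~\cite{JN} and is the simplest earlier proof of such a theorem that we know. Later work on RTC covers other unitary transforms~\cite{SNZ} and convolution nuclear norms~\cite{Zhou}; the latter paper, from 2026, still uses golfing.

\subsection{Sampling Inequalities for the $\ell_1$-Norm}

Our method comes from Talagrand's theorem on embedding subspaces of $L_1$~\cite{Tal}, and from its elementary treatment by Cohen and Peng~\cite{CP}. There, one shows that sampling preserves the $\ell_1$-norm on a subspace by symmetrizing, applying the contraction principle~\cite{LT}, and moving a projection onto the random signs. Symmetrization and contraction are also standard in proofs of error bounds for noisy matrix completion~\cite{NW,EvdG}.

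Within robust PCA, the closest work is by Gong, Lai and Ma~\cite{GLM}. To certify local optimality in a nonconvex, fully observed matrix problem, they bound the $\ell_1$ mass that an element of the tangent space can place on the corrupted entries. They use generic chaining, and allow rank up to about $\sqrt{n}/\log n$ and a corruption rate up to about $1/\log n$.

What we add is an $\ell_1$ inequality on the whole space, with an error term that the tubal nuclear norm absorbs, and the observation that this inequality alone gives exact recovery. For the one spectral estimate that is needed, we adapt the Gaussian comparison of Bandeira and van Handel~\cite{BvH}.

\section{The t-SVD Algebraic Framework}
\label{sec3}

Tensors are real and written in Euler script. The $k$th frontal slice of $\ten{A}\in\R^{n_1\times n_2\times n_3}$ is $\ten{A}^{(k)}$. The inner product and the norms $\|\cdot\|_1$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are entrywise. For matrices, $\ip{\mtx{A}}{\mtx{B}}=\tr(\mtx{A}^H\mtx{B})$, and $\|\cdot\|$ and $\|\cdot\|_*$ are the spectral and nuclear norms. The letters $a,b$ stand for index triples $(i,j,k)$. Logarithms are natural, and
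\[
n_{(1)}=\max(n_1,n_2),\qquad n_{(2)}=\min(n_1,n_2),\qquad D=n_{(1)}n_3,\qquad N=n_1n_2n_3=n_{(2)}D\le D^2 .
\]

\begin{definition}[Block diagonal form and t-product~\cite{KM}]
Let $\omega=\exp(-2\pi\sqrt{-1}/n_3)$. The Fourier slices of $\ten{A}$ are
$\widehat{\ten{A}}^{(l)}=\sum_{k}\omega^{(l-1)(k-1)}\ten{A}^{(k)}$, $l=1,\dots,n_3$,
and $\bd{A}$ is the block diagonal matrix with these blocks. The t-product $\ten{A}\ast\ten{B}$, the conjugate transpose $\ten{A}^H$ and the identity $\ten{I}$ are the real tensors whose block diagonal forms are $\bd{A}\,\bd{B}$, $\bd{A}^H$ and the identity matrix.
\end{definition}

\begin{definition}[Tubal rank and skinny t-SVD~\cite{KM,KBHH}]
The tubal rank $r$ of $\ten{A}$ is the largest rank of a Fourier slice. A skinny t-SVD is a factorization $\ten{A}=\ten{U}\ast\ten{S}\ast\ten{V}^H$ in which $\ten{U}\in\R^{n_1\times r\times n_3}$, $\ten{V}\in\R^{n_2\times r\times n_3}$, the matrices $\bd{U}$ and $\bd{V}$ have orthonormal columns, and $\bd{S}$ is diagonal and nonnegative.
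\end{definition}

\begin{definition}[Tubal nuclear norm and spectral norm~\cite{Lu,ZA}]
We set $\|\ten{A}\|_{\TNN}=\|\bd{A}\|_*/n_3$ and $\|\ten{A}\|=\|\bd{A}\|$.
\end{definition}

Parseval's identity reads $\ip{\ten{A}}{\ten{B}}=\ip{\bd{A}}{\bd{B}}/n_3$. Matrix duality therefore gives
\begin{equation}
\ip{\ten{A}}{\ten{B}}\le\|\ten{A}\|\,\|\ten{B}\|_{\TNN}.
\label{eq:dual}
\end{equation}

\begin{definition}[Tensor basis~\cite{ZA}]
The tensor column $\tc{e}_i$, of size $n_1\times1\times n_3$ or $n_2\times1\times n_3$, has a one in position $(i,1,1)$ and zeros elsewhere. The unit tensor $\ten{B}_a\in\R^{n_1\times n_2\times n_3}$ has a one in position $a$ and zeros elsewhere.
\end{definition}

\section{Theoretical Analysis}
\label{sec4}

Let $\ten{L}_0$ be a fixed tensor with tubal rank $r\ge1$ and skinny t-SVD $\ten{U}\ast\ten{S}\ast\ten{V}^H$. We observe $\ten{X}=\ten{L}_0+\ten{E}_0$ on an index set $\Omega$. This set is the disjoint union of a corrupted part $\Lambda$ and a clean part $\Gamma$, and $\ten{E}_0$ vanishes on $\Gamma$. The projection $\PO$ keeps the entries in $\Omega$ and sets the others to zero. The projections $\Pl$, $\Pg$ and, for the unobserved entries, $\POc$ are defined likewise. The RTC program of~\cite{JN} is
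\begin{equation}
\min_{\ten{L},\,\ten{E}}\ f(\ten{L},\ten{E}):=\|\ten{L}\|_{\TNN}+\lambda\|\ten{E}\|_1
\quad\textup{s.t.}\quad \PO(\ten{L}+\ten{E})=\PO(\ten{X}).
\label{eq:rtc}
\end{equation}

\subsection{Tensor Incoherence Conditions}

Our assumptions on $\ten{L}_0$ are exactly those of Jiang and Ng.

\begin{definition}[Tensor incoherence conditions~\cite{JN}]
The tensor $\ten{L}_0$ is incoherent with parameter $\mu$ if it satisfies the standard conditions
\begin{equation}
\max_i\|\ten{U}^H\ast\tc{e}_i\|_F\le\sqrt{\frac{\mu r}{n_1}},\qquad
\max_j\|\ten{V}^H\ast\tc{e}_j\|_F\le\sqrt{\frac{\mu r}{n_2}},
\label{eq:std}
\end{equation}
and the joint condition
\begin{equation}
\|\ten{U}\ast\ten{V}^H\|_\infty\le\sqrt{\frac{\mu r}{n_1n_2n_3}}.
\label{eq:joint}
\end{equation}
\end{definition}
Since $\sum_i\|\ten{U}^H\ast\tc{e}_i\|_F^2=r$, we always have $\mu\ge1$.

\subsection{Main Results}

We take $c_r=10^{-7}$ and $c_\gamma=10^{-6}$. These values have not been optimized.

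\begin{theorem}
\label{thm:main}
Let $\ten{L}_0$ satisfy \eqref{eq:std} and \eqref{eq:joint}. Draw $\Omega$ uniformly from the index sets of size $m=\rho n_1n_2n_3$, and put each element of $\Omega$ in $\Lambda$ independently with probability $\gamma$. Assume that
\begin{equation}
r\le\frac{c_r\,\rho\,n_{(2)}}{\mu\log(n_{(1)}n_3)}\qquad\textup{and}\qquad\gamma\le c_\gamma ,
\label{eq:hyp}
\end{equation}
and let $\lambda=1/\sqrt{\rho n_{(1)}n_3}$. Then the following holds with probability at least $1-4(n_{(1)}n_3)^{-2}$. For every $\ten{E}_0$ that vanishes on $\Gamma=\Omega\setminus\Lambda$, the pair $(\ten{L}_0,\PO\ten{E}_0)$ is the unique minimizer of \eqref{eq:rtc}.
\end{theorem}

The cases $\gamma=0$ and $\rho=1$ give guarantees for TC and TRPCA.

\begin{corollary}
\label{cor:tc}
Let $\ten{L}_0$ satisfy \eqref{eq:std} and \eqref{eq:joint}, and let $\Omega$ be a uniformly random set of $m\ge c_r^{-1}\mu rD\log D$ indices. With probability at least $1-4D^{-2}$, the tensor $\ten{L}_0$ is the unique minimizer of $\|\ten{L}\|_{\TNN}$ subject to $\PO\ten{L}=\PO\ten{L}_0$.
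\end{corollary}

\begin{corollary}
\label{cor:trpca}
Let $\ten{L}_0$ satisfy \eqref{eq:std} and \eqref{eq:joint} with $r\le c_rn_{(2)}/(\mu\log D)$, and let $\Lambda$ contain each index independently with probability $\gamma\le c_\gamma$. With probability at least $1-4D^{-2}$, for every $\ten{E}_0$ supported in $\Lambda$, the pair $(\ten{L}_0,\ten{E}_0)$ is the unique minimizer of $\|\ten{L}\|_{\TNN}+D^{-1/2}\|\ten{E}\|_1$ subject to $\ten{L}+\ten{E}=\ten{L}_0+\ten{E}_0$.
\end{corollary}

\subsection{Connections with Prior Work}

Theorem~\ref{thm:main} contains the main theorem of Jiang and Ng~\cite[Theorem~4.1]{JN}, which has the same incoherence conditions, the same sampling model and the same $\lambda$. Their rank condition is printed as $r\le\tilde c\,n_{(2)}/(\mu\log^2D)$ for a positive constant $\tilde c$. The condition that their proof uses, displayed in \cite[Section~5.4]{JN}, is the one in which $\tilde c$ is a small numerical constant times $\rho$. With $\tilde c=c_r\rho$ it implies \eqref{eq:hyp} for all $D\ge3$, with a factor $\log D$ to spare. Here $\rho$ may tend to zero as the dimensions grow.

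\begin{remark}
The constant $\tilde c$ cannot be independent of $\rho$. The all-ones $n\times n\times1$ tensor has $\mu=r=1$. If $m<n$, some row is unobserved, and replacing that row by zeros preserves feasibility and lowers the nuclear norm.
\end{remark}

Our conclusion is also stronger in the order of quantifiers. In~\cite{JN}, as in~\cite{CLMW,Li}, the signs of the errors are fixed before their locations are drawn. Here a single event serves all $\ten{E}_0$. On the other hand, Jiang and Ng state their TC corollary without the joint condition \eqref{eq:joint}. That refinement is not a special case of their main theorem, and we do not reprove it; see~\cite{Chen,ZA,Hariri,Yan} for results of this kind.

Table~\ref{tab1} compares the two proofs. The proofs for matrices in~\cite{Li} and for full observation in~\cite{CLMW,Lu} have essentially the ingredients of the middle column.

\begin{table}[ht]
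\centering
\small
\begin{tabular}{l|l|l}
\hline
Step & Golfing proof~\cite{JN} & This paper\\
\hline\hline
Signs of the errors & derandomization theorem & triangle inequality\\
Optimality & approximate certificate criterion & subgradient inequality\\
Main argument & $O(\log D)$ rounds, three norms tracked & one symmetrization, Lemma~\ref{lem1}\\
Operator norm of $\rho^{-1}\PT\PO\PT-\PT$ & matrix Bernstein & not needed\\
Spectral norm of a sampled tensor & matrix Bernstein & not needed\\
Entrywise bounds & two Bernstein estimates & one, Lemma~\ref{lem2}\\
Spectral norm of symmetric noise & quoted from~\cite{Lu} & proved, Lemma~\ref{lem3}\\
\hline
\end{tabular}
\caption{Ingredients of the two proofs. The projection $\PT$ is defined in Section~\ref{sec5:lemmas}.}
\label{tab1}
\end{table}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec5}

We prove one inequality about the random sets $\Gamma$ and $\Lambda$ (Theorem~\ref{thm:key}) and insert it into the objective. The probability bound in Theorem~\ref{thm:main} is vacuous for $D\le2$, so we assume $D\ge3$. Throughout the proof,
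\[
\theta=10^{-3},\qquad s=\theta^2\rho,\qquad p=\lceil\log D\rceil .
\]
Then $2\le p\le2\log D$, and \eqref{eq:hyp} gives
\begin{equation}
\gamma\le\theta^2,\qquad \frac{2\mu r}{n_{(2)}}\le\frac{s}{p},\qquad p\le sn_{(1)} .
\label{eq:par}
\end{equation}
The third inequality follows from the second because $\mu r\ge1$.

\subsection{Sampling Schemes and Model Randomness}
\label{sec5:sampling}

In the \emph{Bernoulli model}, each index independently belongs to $\Gamma$ with probability $\rho(1-\gamma)$, belongs to $\Lambda$ with probability $\rho\gamma$, and is otherwise unobserved. Conditioned on $|\Omega|=m$, this is exactly the model of Theorem~\ref{thm:main}. The binomial variable $|\Omega|$ takes at most $N+1$ values, and its integer mean $m$ is a most likely one. Hence $\PP(|\Omega|=m)\ge1/(N+1)$. Passing from the Bernoulli model to that of Theorem~\ref{thm:main} therefore multiplies the probability of any event by at most $N+1\le2D^2$.

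\subsection{Supporting Lemmas}
\label{sec5:lemmas}

Define the complementary orthogonal projections
\[
\PTc\ten{Z}=(\ten{I}-\ten{U}\ast\ten{U}^H)\ast\ten{Z}\ast(\ten{I}-\ten{V}\ast\ten{V}^H),\qquad
\PT\ten{Z}=\ten{Z}-\PTc\ten{Z}.
\]
We need two standard deterministic facts. The first is the subgradient inequality
\begin{equation}
\|\ten{L}_0+\ten{Z}\|_{\TNN}\ge\|\ten{L}_0\|_{\TNN}+\ip{\ten{U}\ast\ten{V}^H}{\ten{Z}}+\|\PTc\ten{Z}\|_{\TNN}.
\label{eq:subgrad}
\end{equation}
To see it, let $\mtx{U}_\perp\mtx{\Sigma}\mtx{V}_\perp^H$ be a compact SVD of the block diagonal form of $\PTc\ten{Z}$. The columns of $\mtx{U}_\perp$ and $\mtx{V}_\perp$ are orthogonal to those of $\bd{U}$ and $\bd{V}$ respectively, so $\bd{U}\,\bd{V}^H+\mtx{U}_\perp\mtx{V}_\perp^H$ has spectral norm one. Its inner product with $\bd{L}_0+\bd{Z}$ is $n_3$ times the right side of \eqref{eq:subgrad}.

The second fact is that, for every index $a=(i,j,k)$,
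\begin{equation}
\|\PT\ten{B}_a\|_F^2\le\|\ten{U}^H\ast\tc{e}_i\|_F^2+\|\ten{V}^H\ast\tc{e}_j\|_F^2\le\frac{2\mu r}{n_{(2)}}\le\frac sp .
\label{eq:lev}
\end{equation}
Indeed, $\PT\ten{B}_a$ is the sum of the mutually orthogonal terms $\ten{U}\ast\ten{U}^H\ast\ten{B}_a$ and $(\ten{I}-\ten{U}\ast\ten{U}^H)\ast\ten{B}_a\ast\ten{V}\ast\ten{V}^H$. Their Frobenius norms are at most $\|\ten{U}^H\ast\tc{e}_i\|_F$ and $\|\ten{V}^H\ast\tc{e}_j\|_F$, because each Fourier slice of $\ten{B}_a$ is the $(i,j)$ matrix unit times a number of modulus one.

In the following three lemmas, $\ten{G}\in\R^{n_1\times n_2\times n_3}$ is a random tensor whose entries are independent and symmetrically distributed, with
\begin{equation}
|\ten{G}_a|\le1,\qquad \E\,\ten{G}_a^2\le s .
\label{eq:G}
\end{equation}

\begin{lemma}
\label{lem1}
For every compact set $K$ of tensors that contains zero,
\[
\E\Big(\max_{\ten{Z}\in K}\sum_a\ten{G}_a|\ten{Z}_a|\Big)^{2p}\le\E\Big(\max_{\ten{Z}\in K}\ip{\ten{G}}{\ten{Z}}\Big)^{2p}.
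\]
\end{lemma}

\begin{lemma}
\label{lem2}
If \eqref{eq:lev} holds, then $\E\|\PT\ten{G}\|_\infty^{2p}\le N(18s^2)^p$.
\end{lemma}

\begin{lemma}
\label{lem3}
If $s\le1$ and $p\le sn_{(1)}$, then $\E\|\ten{G}\|^{2p}\le2D(18sD)^p$.
\end{lemma}

Lemma~\ref{lem1} is an easy case of the contraction principle~\cite{LT}. Lemma~\ref{lem2} is a scalar moment computation. Lemma~\ref{lem3} follows the method of~\cite{BvH}. They are proved in Appendices~\ref{app1}, \ref{app2} and~\ref{app3}.

\subsection{A Uniform $\ell_1$ Inequality}

\begin{theorem}
\label{thm:key}
Under the hypotheses of Theorem~\ref{thm:main}, with probability at least $1-4D^{-2}$, every $\ten{Z}\in\R^{n_1\times n_2\times n_3}$ satisfies
\begin{equation}
\lambda\|\Pg\ten{Z}\|_1-\lambda\|\Pl\ten{Z}\|_1\ \ge\ \frac34\,\theta\rho\lambda\|\ten{Z}\|_1-\frac15\|\PTc\ten{Z}\|_{\TNN}.
\label{eq:key}
\end{equation}
\end{theorem}

\begin{proof}
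By Section~\ref{sec5:sampling}, it suffices to bound the failure probability by $2D^{-4}$ in the Bernoulli model. Let $\xi_a$ equal $\theta$ on $\Gamma$, $-1$ on $\Lambda$, and $0$ elsewhere. Since $\theta\le1$,
\begin{equation}
\|\Pg\ten{Z}\|_1-\|\Pl\ten{Z}\|_1\ge\sum_a\xi_a|\ten{Z}_a| .
\label{eq:xi}
\end{equation}
Giving the clean entries only the weight $\theta$ reduces the variance, and this is what allows the prescribed value of $\lambda$. The $\xi_a$ are independent, and $\gamma\le\theta^2$ gives
\[
\E\xi_a=\rho(\theta-\theta\gamma-\gamma)\ge\theta\rho-2s,\qquad \E\xi_a^2\le\rho(\theta^2+\gamma)\le2s .
\]
Let $K$ be the unit ball of the norm $\sqrt{sD}\,\|\PTc\ten{Z}\|_{\TNN}+s\|\ten{Z}\|_1$, and set
\[
R=\max_{\ten{Z}\in K}\sum_a(\E\xi_a-\xi_a)|\ten{Z}_a|\ \ge 0 .
\]
Take an independent copy $\xi'$ of $\xi$ and put $\ten{G}_a=(\xi_a'-\xi_a)/2$. These entries are independent and symmetric, they satisfy \eqref{eq:G}, and $\E\xi_a-\xi_a=2\,\E[\ten{G}_a\mid\xi]$. Jensen's inequality and Lemma~\ref{lem1} yield
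\[
\E R^{2p}\le4^p\,\E\Big(\max_{\ten{Z}\in K}\sum_a\ten{G}_a|\ten{Z}_a|\Big)^{2p}
\le4^p\,\E\Big(\max_{\ten{Z}\in K}\ip{\ten{G}}{\ten{Z}}\Big)^{2p}.
\]
For $\ten{Z}\in K$, inequality \eqref{eq:dual} gives
\begin{align*}
\ip{\ten{G}}{\ten{Z}}&=\ip{\ten{G}}{\PTc\ten{Z}}+\ip{\PT\ten{G}}{\ten{Z}}\\
&\le\|\ten{G}\|\,\|\PTc\ten{Z}\|_{\TNN}+\|\PT\ten{G}\|_\infty\|\ten{Z}\|_1
\le\max\Big\{\frac{\|\ten{G}\|}{\sqrt{sD}},\ \frac{\|\PT\ten{G}\|_\infty}{s}\Big\}.
\end{align*}
By Lemmas~\ref{lem2} and~\ref{lem3}, $\E R^{2p}\le4^p(2D+N)18^p\le2D^2\,72^p$. Since $72/200^2<e^{-6}$, Markov's inequality gives
\[
\PP(R>200)\le2D^2e^{-6p}\le2D^{-4}.
\]
When $R\le200$, homogeneity shows that every $\ten{Z}$ satisfies
\[
\sum_a\xi_a|\ten{Z}_a|\ge(\theta\rho-202s)\|\ten{Z}\|_1-200\sqrt{sD}\,\|\PTc\ten{Z}\|_{\TNN}.
\]
Here $202s\le\theta\rho/4$ and $200\lambda\sqrt{sD}=200\theta=1/5$. Multiplying by $\lambda$ and using \eqref{eq:xi} proves \eqref{eq:key}.
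\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that \eqref{eq:key} holds for all $\ten{Z}$. This event does not involve $\ten{E}_0$. Let $\ten{E}_0$ vanish on $\Gamma$, let $(\ten{L},\ten{E})$ be feasible for \eqref{eq:rtc}, and put $\ten{Z}=\ten{L}-\ten{L}_0$. Then $\ten{E}=-\ten{Z}$ on $\Gamma$ and $\ten{E}=\ten{E}_0-\ten{Z}$ on $\Lambda$, so
\begin{equation}
\|\ten{E}\|_1-\|\PO\ten{E}_0\|_1\ge\|\Pg\ten{Z}\|_1-\|\Pl\ten{Z}\|_1+\|\POc\ten{E}\|_1 .
\label{eq:l1}
\end{equation}
By \eqref{eq:joint}, \eqref{eq:par} and $p\ge2$,
\[
\|\ten{U}\ast\ten{V}^H\|_\infty\le\lambda\sqrt{\frac{\rho\mu r}{n_{(2)}}}\le\lambda\sqrt{\frac{\rho s}{2p}}\le\frac12\theta\rho\lambda .
\]
Thus \eqref{eq:subgrad} gives
\begin{equation}
\|\ten{L}\|_{\TNN}-\|\ten{L}_0\|_{\TNN}\ge\|\PTc\ten{Z}\|_{\TNN}-\frac12\theta\rho\lambda\|\ten{Z}\|_1 .
\label{eq:tnn}
\end{equation}
Add $\lambda$ times \eqref{eq:l1} to \eqref{eq:tnn} and apply \eqref{eq:key}. The result is
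\[
f(\ten{L},\ten{E})-f(\ten{L}_0,\PO\ten{E}_0)\ge\frac45\|\PTc\ten{Z}\|_{\TNN}+\frac14\theta\rho\lambda\|\ten{Z}\|_1+\lambda\|\POc\ten{E}\|_1 .
\]
The right side is positive unless $\ten{Z}=\mtx{0}$ and $\POc\ten{E}=\mtx{0}$. In that case $(\ten{L},\ten{E})=(\ten{L}_0,\PO\ten{E}_0)$.
\end{proof}

\subsection{Proofs of Two Corollaries}

For Corollary~\ref{cor:tc}, apply Theorem~\ref{thm:main} with $\gamma=0$ and $\ten{E}_0=\mtx{0}$. Since $m=\rho n_{(2)}D$, the assumption on $m$ is the rank condition in \eqref{eq:hyp}. If $\ten{L}\ne\ten{L}_0$ agrees with $\ten{L}_0$ on $\Omega$, then $(\ten{L},\mtx{0})$ is feasible for \eqref{eq:rtc}, and so $\|\ten{L}\|_{\TNN}>\|\ten{L}_0\|_{\TNN}$. Corollary~\ref{cor:trpca} is Theorem~\ref{thm:main} with $\rho=1$.

\section{Conclusions}
\label{sec6}

Exact recovery in RTC follows from the single inequality \eqref{eq:key}, which compares the mass of a tensor on the clean and on the corrupted observations. Each incoherence assumption has one role. The standard conditions bound $\PT\ten{G}$ entrywise, and the joint condition bounds the possible decrease of the tubal nuclear norm. The sample is never split into batches, so only one logarithm appears. The errors enter only through the triangle inequality, so their signs are irrelevant. The constants we obtain are far more conservative than the experiments in~\cite{JN} suggest, and finding realistic ones is a natural next question.

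\appendix

\section{Proof of Lemma~\ref{lem1}}
\label{app1}

\begin{proof}
We erase the absolute values one index at a time and check that the moment never decreases. To treat the index $a$, condition on $t=|\ten{G}_a|$ and on all other entries of $\ten{G}$. Then $\ten{G}_a=\pm t$ with equal probability. Let $u(\ten{Z})$ be the sum of the terms with index other than $a$, in their current form. After the absolute value at $a$ is erased, the maximum takes the two values $M_\pm=\max_K(u(\ten{Z})\pm t\ten{Z}_a)$. Before it is erased, the two values are
\[
\max_K\big(u(\ten{Z})+t|\ten{Z}_a|\big)=\max(M_+,M_-)
\quad\text{and}\quad
\max_K\big(u(\ten{Z})-t|\ten{Z}_a|\big)\le\min(M_+,M_-).
\]
Both are nonnegative because $K$ contains zero. The sum of their $2p$th powers is therefore at most $M_+^{2p}+M_-^{2p}$.
\end{proof}

\section{Proof of Lemma~\ref{lem2}}
\label{app2}

\begin{proof}
Fix $a$ and write $Y=(\PT\ten{G})_a=\sum_bx_b\ten{G}_b$, where $x_b=(\PT\ten{B}_a)_b=\ip{\PT\ten{B}_a}{\PT\ten{B}_b}$. By \eqref{eq:lev} and the Cauchy--Schwarz inequality, $\sum_bx_b^2\le s/p$ and $|x_b|\le s/p$. Let $t=p/s$. Symmetry, independence and the bound $\cosh y\le1+y^2$ for $|y|\le1$ give
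\[
\E\cosh(tY)=\prod_b\E\cosh(tx_b\ten{G}_b)\le\exp\Big(t^2s\sum_bx_b^2\Big)\le e^p .
\]
Since $y^{2p}\le(2p)!\cosh y$, we obtain $\E Y^{2p}\le(2p/t)^{2p}e^p=(4es^2)^p\le(18s^2)^p$. Now sum over the $N$ indices $a$.
\end{proof}

\section{Proof of Lemma~\ref{lem3}}
\label{app3}

We use the following classical bound.

\begin{lemma}[{\cite[Theorem II.13]{DS}}]
If $\mtx{W}$ is a $d\times d$ matrix with independent standard Gaussian entries, then $\PP(\|\mtx{W}\|>2\sqrt d+t)\le e^{-t^2/2}$ for all $t>0$.
\end{lemma}
Integrating the tail gives $\E(\|\mtx{W}\|-2\sqrt d)_+^{2p}\le2^pp!\le(2p)^p$. By Minkowski's inequality,
\begin{equation}
\E\tr\big[(\mtx{W}\mtx{W}^H)^p\big]\le d\,\E\|\mtx{W}\|^{2p}\le d\,\big(2\sqrt d+\sqrt{2p}\big)^{2p}.
\label{eq:gauss}
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem3}]
We first reduce to one real matrix. The quantity $\|\ten{G}\|^{2p}$ is at most the sum of $\tr[(\mtx{F}\mtx{F}^H)^p]$ over the $n_3$ Fourier slices $\mtx{F}$ of $\ten{G}$. Each trace expands into products of entries of $\ten{G}$, multiplied by powers of $\omega$. By independence and symmetry, every such product has nonnegative mean. The expected trace is therefore largest for the first slice, in which all the powers of $\omega$ equal one. Hence
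\begin{equation}
\E\|\ten{G}\|^{2p}\le n_3^{p+1}\,\E\tr\big[(\mtx{A}\mtx{A}^H)^p\big],\qquad\text{where}\quad \mtx{A}=\frac1{\sqrt{n_3}}\sum_k\ten{G}^{(k)} .
\label{eq:slice}
\end{equation}

The entries $A_{ij}$ are independent and symmetric. Let $g,g_1,\dots,g_{n_3}$ be independent standard Gaussian variables, independent of $\ten{G}$. Their even moments are at least one, so expanding the power shows that, for every integer $q\ge1$,
\begin{equation}
\E A_{ij}^{2q}\le\E\Big(\frac1{\sqrt{n_3}}\sum_kg_k\ten{G}_{ijk}\Big)^{2q}
=\E g^{2q}\cdot\E\Big(\frac1{n_3}\sum_k\ten{G}_{ijk}^2\Big)^q\le s\,\E g^{2q}.
\label{eq:mom}
\end{equation}
The last step holds because the average lies in $[0,1]$ and has mean at most $s$.

Write $n=n_{(1)}$. We now compare $\mtx{A}$ with a Gaussian matrix $\mtx{W}$ of size $d=\lfloor2sn\rfloor$. The expansion
\[
\E\tr\big[(\mtx{A}\mtx{A}^H)^p\big]=\sum\E\big[A_{i_1j_1}A_{i_2j_1}A_{i_2j_2}\cdots A_{i_pj_p}A_{i_1j_p}\big]
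\]
runs over closed walks $i_1,j_1,i_2,\dots,j_p,i_1$ that alternate between rows and columns. The \emph{shape} $\sigma$ of a walk records which of the $i$'s coincide and which of the $j$'s coincide. Let $v_\sigma$ be the number of distinct rows plus the number of distinct columns visited. Let $w_\sigma\ge0$ be the mean of the product along a walk of shape $\sigma$ when the entries are independent standard Gaussians.

A walk is connected, so it uses at least $v_\sigma-1$ distinct entries. If one of them is used an odd number of times, the walk contributes zero. Otherwise \eqref{eq:mom} supplies a factor $s\le1$ for each of them. In both cases the contribution is at most $s^{v_\sigma-1}w_\sigma$.

There are at most $n^{v_\sigma}$ walks of shape $\sigma$ in $\mtx{A}$. In $\mtx{W}$ there are at least $(d-p+1)^{v_\sigma}\ge(sn)^{v_\sigma}$, because a walk visits at most $p$ rows and at most $p$ columns, and $p\le sn$. Consequently
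\[
\E\tr\big[(\mtx{A}\mtx{A}^H)^p\big]\le\frac1s\sum_\sigma(sn)^{v_\sigma}w_\sigma
\le\frac1s\,\E\tr\big[(\mtx{W}\mtx{W}^H)^p\big]\le2n\,(18sn)^p .
\]
The last step is \eqref{eq:gauss} with $d\le2sn$ and $2p\le2sn$. Substituting into \eqref{eq:slice} gives $\E\|\ten{G}\|^{2p}\le2D(18sD)^p$.
\end{proof}

\end{document}
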